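# Locally Optimal ESPRESSO Tie Strengths Are PLS-Hard at Every Fixed Temperature below the Convexity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

ESPRESSO assigns each tie of a network a probability of being strong by minimizing the mean-field free energy of the Strong Triadic Closure (STC) cost. This objective is convex exactly when the temperature $\gamma$ is at least a spectral threshold $\gamma_c$. Below the threshold, one hopes at least to find a local minimizer. We show that even this is hard.

For every rational $\tau\in(0,1)$ there is a constant $\delta>0$ such that, at $\gamma=\tau\gamma_c$, finding a point within $\ell_\infty$-distance $\delta$ of any local minimizer is PLS-hard. The result holds on unweighted bipartite networks of unbounded degree, with the model's recommended reward for strong ties. Finding an $\varepsilon$-approximate second-order stationary point, with $\varepsilon$ in binary, is PLS-complete. The threshold is sharp, since for $\tau\ge1$ any constant distance is reached in polynomial time.

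On the same networks, the true Gibbs marginals can be approximated in randomized polynomial time at every fixed temperature. Hence, unless PLS has randomized polynomial-time algorithms, the mean-field approximation is harder than the inference problem it replaces.

## 1 Introduction

Strong Triadic Closure infers strong and weak ties from topology alone, by requiring that two strong ties at a node be closed into a triangle [2, 3]. Oettershagen and Sarpe [1] recently made this principle probabilistic. Their model, ESPRESSO, minimizes the expected STC cost of independent edge labels, minus $\gamma$ times their entropy. It is the naive mean-field approximation [4] of a Gibbs distribution over labelings.

They prove that the objective is convex if and only if $\gamma\ge\gamma_c$, and that their mirror-descent algorithm N-ESPRESSO converges linearly when $\gamma>\gamma_c$. However, their most decisive solutions, and the parameters of their densest-subgraph application, lie in the non-convex regime. There they guarantee only that the objective does not increase and that the steps become small. We ask whether any efficient algorithm can approach even a *local* minimizer in that regime.

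There are reasons to expect one. The network is unweighted and the temperature is a constant. At zero temperature, local search stops after polynomially many flips. Moreover, entropy is normally expected to smooth a landscape.

Existing lower bounds do not settle the question. Local Max-Cut is PLS-complete [5, 6], and continuous Hopfield networks can have exponentially long transients [7], but both results use exponentially large weights. Stationary points are hard to compute for general smooth functions [8, 9], quadratic programs [10, 11] and bilinear programs [12]. So are second-order stationary points of general smooth functions [13]. Ahmadi and Zhang [14] prove that approaching a local minimizer of a quadratic program over a polytope is NP-hard. These reductions choose the objective or its coefficients, whereas we may choose only a graph. For the mean-field objective itself, Jain, Koehler and Mossel [15] study the complexity of the global optimum. We know of no earlier hardness result for its local minimizers with equal couplings at constant temperature.

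**Our contributions** concern bipartite networks with the reward $\alpha$ recommended in [1], and are as follows.

1. At every fixed rational ratio $\gamma/\gamma_c\in(0,1)$, approximating a local minimizer to a small constant distance is PLS-hard. So is ranking the ties as some local minimizer does.
2. Unconditionally, in the same regime, there are networks with $m$ edges and starting points from which N-ESPRESSO needs $2^{m^{\Omega(1)}}$ iterations to approach a local minimizer.
3. The hard range is exactly $0<\gamma<\gamma_c$. The minimum is tractable at $\gamma=0$ and for $\gamma\ge\gamma_c$, and the Gibbs marginals are tractable throughout.

The proof builds subnetworks whose objective has a circular valley of constant radius that is flat up to an exponentially small error. Exponentially weak interactions then decide a constant-size feature of the solution. Such valleys are known in neuroscience as ring attractors [16]. Their flatness has the same cause as the exponential accuracy of the trapezoidal rule [17], and we analyze them by Lyapunov–Schmidt reduction [18]. Our work is to realize them in ESPRESSO at every temperature below $\gamma_c$, to exclude all other local minimizers, and to couple them with prescribed weights.

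## 2 Preliminaries

Let $G=(V,E)$ be a simple graph with $m$ edges. A *wedge* is a pair of edges that share a node and whose other endpoints are not adjacent. Let $\mathcal W$ be the set of wedges, and let $h(x)=x\log x+(1-x)\log(1-x)$. The ESPRESSO objective on $(0,1)^E$ is

$$F(p)=\alpha\sum_{e}(1-p_e)+\lambda\sum_{\{e,e'\}\in\mathcal W}p_ep_{e'}+\gamma\sum_e h(p_e).$$

The associated Gibbs distribution on $\{0,1\}^E$ has weight $\exp(-C/\gamma)$, where the *hard cost* $C$ consists of the first two terms of $F$. If $M$ is the adjacency matrix of the graph $(E,\mathcal W)$, then $\gamma_c=-\lambda\lambda_{\min}(M)/4$ [1, Lemma 1].

In a bipartite graph, any two edges sharing a node form a wedge. Hence $M+2I$ is the Gram matrix of the incidence vectors of the edges, and

$$\sum_{\{e,e'\}\in\mathcal W}p_ep_{e'}=\tfrac12\sum_vS_v^2-\sum_ep_e^2,\qquad S_v=\sum_{e\ni v}p_e. \tag{1}$$

An even cycle makes this Gram matrix singular, and then $\gamma_c=\lambda/2$.

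Scaling $\alpha,\lambda,\gamma$ together does not change the minimizers, so we fix $\gamma=1$. For rational $\tau>0$, a **$\tau$-instance** is a bipartite graph containing a cycle, with

$$\lambda=b:=2/\tau,\qquad \alpha=\lambda|\mathcal W|/m.$$

Thus $\gamma=\tau\gamma_c$, and $\alpha$ is the value recommended in [1, Section 4.1].

A point is **$\varepsilon$-stable** if $\|\nabla F\|_\infty\le\varepsilon$ and $\nabla^2F\succeq-\varepsilon I$. Every local minimizer is $0$-stable.

Let $\Gamma$ be a graph with positive integer weights $w_{ik}$. A cut $\sigma\in\{\pm1\}^n$ is *locally maximal* if $\sigma_i\sum_kw_{ik}\sigma_k\le0$ for all $i$. Finding one is PLS-complete [6].

## 3 The complexity of ESPRESSO

### 3.1 Main results

**Theorem 3.1.** *For every rational $\tau\in(0,1)$ there is $\delta>0$ such that the following hold on $\tau$-instances.*

1. *Finding an $\varepsilon$-stable point, given $\varepsilon>0$ in binary, is PLS-complete.*
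2. *It is PLS-hard to find a point within $\ell_\infty$-distance $\delta$ of an $\varepsilon$-stable point, or of a local minimizer. It is also PLS-hard to order the edges consistently with the probabilities of some local minimizer.*
3. *It is NP-hard to find a point within $\ell_\infty$-distance $\delta$ of a global minimizer.*

**Corollary 3.1.1.** *For the same $\tau$ and $\delta$, there are arbitrarily large $\tau$-instances and starting points from which N-ESPRESSO stays at distance more than $\delta$ from every local minimizer for $2^{m^{\Omega(1)}}$ iterations.*

The proofs are in Appendix A.5. The neighboring problems are all tractable.

**Proposition 1.** *Fix a rational $\tau>0$, and consider a $\tau$-instance and an accuracy $\delta>0$.*

1. *If $\tau\ge1$, N-ESPRESSO comes within $\ell_\infty$-distance $\delta$ of the unique minimizer in $\mathrm{poly}(m,1/\delta)$ iterations.*
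2. *The hard cost can be minimized in polynomial time.*
3. *The Gibbs marginals can be approximated within $\delta$ in randomized time $\mathrm{poly}(m,1/\delta)$.*

The proof is in Appendix A.6. Its last part is close to the approximation scheme of Dyer et al. [19] for antiferromagnetic Ising models on line graphs. Since our degrees and fields grow, we include a direct reduction to the permanent.

**Remark 1.** In $\pm1$ variables, a $\tau$-instance is an Ising model with external fields and with all couplings equal to $-1/(2\tau)$. Its interaction matrix has largest eigenvalue $1/\tau$. Theorem 3.1 therefore applies to naive mean-field inference in general, arbitrarily close to the point where convexity is lost.

For the rest of this section, fix $\tau<1$, so that $b>2$.

### 3.2 Networks with activities

For a bipartite graph $H$ with *activities* $\zeta_e>0$, let

$$F_H(p)=\sum_e\bigl(h(p_e)-p_e\log\zeta_e\bigr)+b\sum_{\{e,e'\}\in\mathcal W}p_ep_{e'}.$$

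Pendant edges can simulate activities of a special form.

**Lemma 1.** *Fix a rational $\rho$. Suppose that $\zeta_{uv}=e^{b(\rho-t_u-t_v)}$ for integer offsets $t_v$, and that $H$ contains a cycle. Given $\varepsilon\in(0,1)$, one can construct a $\tau$-instance $G\supseteq H$ in time polynomial in $|H|$, $\max|t_v|$ and $\log(1/\varepsilon)$, such that:*

1. *every $\varepsilon$-stable point of $F$ restricts to a $2\varepsilon$-stable point of $F_H$;*
2. *up to an additive constant, $\inf\{F(p):p|_H=p'\}$ is within $\varepsilon$ of $F_H(p')$ for all $p'$.*

The proof is in Appendix A.2.

### 3.3 A ring with a flat valley

In this subsection and its proofs, constants in $O(\cdot)$ depend only on $b$. Vector estimates are in $\ell_\infty$ unless stated otherwise.

**A critical edge.** Consider an edge of probability $x$. At each endpoint, attach many pendant edges of small activity and of total activity $c$. In the limit, their probabilities sum to the positive solution $g(x,c)$ of $g=ce^{-b(x+g)}$. The next lemma says that such an edge can be made critical. It is the only place where we use $\gamma<\gamma_c$ in an essential way.

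**Lemma 2.** *There are $x_*\in(0,1)$ and $c_*,\kappa>0$ such that $f(x)=h'(x)+2b\,g(x,c_*)$ is strictly increasing and*
$$f(x_*+t)=f(x_*)+\kappa t^3+O(t^4).$$
*The function $U(x)=g(x,c_*)/c_*$ satisfies $U'=-b\,\partial_cg<0$ and $U''>0$.*

**Constants.** Write $U_0,U_1,U_2$ for $U,U',U''$ at $x_*$. Fix $\beta\in\{1,e^b,e^{2b},\dots\}$ with $\beta':=2b\beta c_*\ge1$. Let $\mu>0$ be a sufficiently small rational, depending only on $b$, and put

$$\eta=\mu^5,\qquad \ell=|U_1|\sqrt{\mu\eta/\kappa},\qquad d=-\frac{U_1^2}{U_2}\Bigl(\frac2\pi-\mu\Bigr),\qquad c=c_*+\frac\eta2\bigl(d-(1-\beta')U_0\bigr).$$

Fix a rational $\rho$ with $|b\rho-f(x_*)+\eta dU_1|\le\eta^2$.

**The ring.** Let $T$ be a sufficiently large integer and $\zeta=e^{b(\rho-2T)}$. In particular, $\zeta\le\eta^2/(8\beta)$. Choose $N\in8\mathbb Z$ and $R\in\mathbb Z$ with $|\zeta N/4-\eta|\le\eta^2$ and $|\beta\zeta R-c|\le\eta^2$. The ring has *site nodes* $u_j,v_j$ for $j\in\mathbb Z_N$, and the following edges:

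- a *heavy* edge $u_jv_j$ of activity $e^{b\rho}$, whose probability we call $x_j$;
- a *chord* $u_ju_k$ of activity $\zeta$ whenever $j-k$ is odd and the cyclic distance is less than $N/4$;
- edges of activity $\beta\zeta$ from each $u_j$ to $R$ private leaves;
- for each parity, $R$ *hubs*, each joined with activity $\beta\zeta$ to all $v_j$ with $j$ of that parity.

The ring is bipartite. Its activities have the form required by Lemma 1, with $t_{u_j}=T$ and $t_{v_j}=-T$. The chords favor slowly varying vectors $x$, and the hubs penalize the constant one. The first Fourier mode will therefore be the only unstable mode.

A **ring system** consists of disjoint copies of the ring together with *probes*. A probe is a new node adjacent to one or two of the nodes $v_j$. We require the system to be bipartite and the probe edges to have total activity at most $\zeta$. We also allow each activity to be multiplied by a factor in $[e^{-\zeta},e^{\zeta}]$. All edges other than the heavy ones are called *light*.

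Let $\mathcal A$ average a vector over the $N/4$ chord neighbors of $j$, and let $\mathcal B$ average it over the parity class of $j$. Put

$$\mathcal K=\mathcal A-\beta'\mathcal B,\qquad q_N=\frac{4}{N\sin(2\pi/N)},\qquad Q=q_NI-\mathcal K,\qquad \mathbf c_\theta=\bigl(\cos(\theta-2\pi j/N)\bigr)_j.$$

**Lemma 3 (normal form).** *There is $C_0\ge4$, depending only on $b$, with the following property. For every ring system $H$, there is a holomorphic map $P$ on $\{\|z\|_\infty<C_0\}$, with entries $O(1)$ and heavy coordinates $x=x_*+\ell z$, that sends real points into $(0,1)^{E(H)}$. Every stationary point of $F_H$ equals $P(z)$ for a real $z$ with $\|z\|_\infty\le C_0-1$. The function $\widetilde F=F_H\circ P$ extends holomorphically and is $O(|E(H)|)$. On each ring,*

$$\nu^{-1}\nabla\widetilde F(z)=Qz+\mu(z^3-z)+O(\mu^2),\qquad \nu:=\eta\ell^2U_1^2, \tag{2}$$

*where the cube is taken entrywise.*

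**Lemma 4 (valley).** *Let $r_0=2/\sqrt3$, and let $H$ be a ring system with $n$ rings. There is a holomorphic map $Z$ on $\{\theta\in\mathbb C^n:|\mathrm{Im}\,\theta_i|<1\}$, real at real points, whose component on ring $i$ is $r_0\mathbf c_{\theta_i}+O(\mu^{1/4})$. Every stationary point of $F_H$ with $\nabla^2F_H\succeq-|E(H)|^{-2}I$ equals $P(Z(\theta))$ for some real $\theta$.*

The proofs of Lemmas 2–4 are in Appendix A.3. Each ring thus carries one angle, and its amplitude does not shrink as $N$ grows.

### 3.4 Connection with Local Max-Cut

Let $\Gamma$ be a weighted graph on $[n]$ without isolated vertices. If it has $D$ edges, replace the weight $w$ of the $j$-th edge by $2^{D+1}w+2^{j-1}$. Locally maximal cuts and maximum cuts for the new weights have the same property for the old ones. Moreover, now

$$\Bigl|\sum_kw_{ik}\sigma_k\Bigr|\ge1\qquad\text{for all } i \text{ and all }\sigma\in\{\pm1\}^n. \tag{3}$$

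Let $W$ be the total weight, let $L\ge C_1\log(nW)$ be an integer, and put $\omega=2^{-L}$. The notation $\tilde O(\cdot)$ hides a polynomial in $n,W,L$ that depends only on $\tau$. We choose the constant $C_1$ so large that each hidden factor is at most $\omega^{-1/100}$. We choose $T$ so that $4L\le N=O(L)$.

**The dressed ring.** For each edge $ik$ of $\Gamma$, a greedy expansion gives a multiset $A_{ik}$ of $O(L)$ numbers from $e^{b(\rho+\mathbb Z)}$ with

$$\Bigl|\,b\sum_{a\in A_{ik}}a^2-\omega w_{ik}\Bigr|\le\omega^2.$$

The *dressed ring* is one ring with a leaf of activity $a$ at every $v_j$, for every edge $ik$ and every $a\in A_{ik}$. It is invariant under $j\mapsto j+1$ and $j\mapsto-j$.

Write $\widetilde F^\circ$ and $Z^\circ$ for its functions from Lemmas 3 and 4. Let $Y^\circ(z)$ be the value of $e^{-bS_{v_0}}$ at $P(z)$, and define

$$Y(\theta)=Y^\circ(Z^\circ(\theta)),\qquad \bar Y=\frac{Y(0)+Y(\pi)}2,\qquad \hat Y=\frac{Y(0)-Y(\pi)}2,\qquad \chi=\frac{Y-\bar Y}{\hat Y}.$$

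**The network $H$.** Take $n$ dressed rings and make two changes.

- For every edge $ik$ and every $a\in A_{ik}$, identify the two corresponding leaves at $v_0$ in rings $i$ and $k$.
- At $v_0$ in ring $i$, attach $O(L)$ new leaves with activities in $e^{b(\rho+\mathbb Z)}$ whose sum is within $\omega^2$ of $\omega\bar Y\sum_kw_{ik}$.

The result is bipartite, has $\mathrm{poly}(n,L)$ edges, and has integer offsets of size $O(L)$. Its probe edges have total activity $\tilde O(\omega^{1/2})\le\zeta$, so it is a ring system.

**Lemma 5 (landscape).** *The function $\chi$ is even and $2\pi$-periodic, with $\chi(0)=1$ and $\chi(\pi)=-1$. For $|\mathrm{Im}\,\theta|<1$, it satisfies $\chi(\theta)=\cos\theta+O(\mu^{1/4})$. Also $|\hat Y|=\Theta(\ell)$.*

*Change the log-activities of $H$ by at most $2\omega^3$ each, and let $\Phi=\widetilde F\circ Z$ for the resulting system. For $|\mathrm{Im}\,\theta_i|\le1/2$,*

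$$\Phi(\theta)=\mathrm{const}+\omega\hat Y^2\bigl(\mathcal C(\theta)+\tilde O(\omega^{1/2})\bigr),\qquad \mathcal C(\theta):=\sum_{ik\in E(\Gamma)}w_{ik}\chi(\theta_i)\chi(\theta_k).$$

**Lemma 6 (decoding).** *Let $p$ be $2\omega^3$-stable for $F_H$. There is a locally maximal cut $\sigma$ of $\Gamma$ such that $\sigma_i(x_0-x_{N/2})\ge2\ell$ on each ring $i$. If also $F_H(p)\le\inf F_H+2\omega^3$, then $\sigma$ is a maximum cut.*

The proofs are in Appendix A.4.

## 4 Conclusion

On bipartite networks with the recommended $\alpha$, the convexity threshold is also the threshold for local optimization, unless PLS is tractable. Between zero temperature and $\gamma_c$, the factorized approximation introduces a difficulty that neither hard STC nor the Gibbs distribution has on these networks. Worst-case guarantees for local optimality in this range therefore need further assumptions.

Our instances have growing degrees and hence growing $\alpha$. The constant $\delta$ is small and depends on $\tau$. We leave open the case of fixed $\alpha$, and the complexity of finding an arbitrary stationary point, which may be a saddle.

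## Appendix A Omitted proofs

### A.1 Technical preliminaries

**Lemma 7.** *Let $\mathbb B$ be the open unit ball of a finite-dimensional complex normed space. Let $\mathcal T:\mathbb B\to\mathbb B$ be holomorphic with $\|\mathcal T\|\le1/4$. Then $\mathcal T$ has a unique fixed point $y$, which depends holomorphically on any holomorphic parameters of $\mathcal T$. For $\|y'\|\le1/2$,*
$$\|y'-y\|\le2\|y'-\mathcal T(y')\|.$$
*If $\Psi$ is holomorphic on $\mathbb B$, bounded by $B$, and stationary at $y$, then $|\Psi(y')-\Psi(y)|\le4B\|y'-y\|^2$.*

*Proof.* On the closed ball of radius $1/2$, Cauchy's estimates give $\|D\mathcal T\|\le1/2$. They also bound the second derivative of $\Psi$ in any unit direction by $8B$. Apply the contraction principle and Taylor's theorem. The iterates of $\mathcal T$ converge uniformly in the parameters, so their limit is holomorphic. ∎

When $\mathcal T$ commutes with complex conjugation, uniqueness makes its fixed point real. We also use the chain rule at a stationary point $p=P(t)$ of a function $F$:

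$$\nabla^2(F\circ P)(t)=DP^\top\,\nabla^2F(p)\,DP. \tag{4}$$

**Lemma 8.** *$Q$ is positive semidefinite, with kernel $\mathcal V=\mathrm{span}(\mathbf c_0,\mathbf c_{\pi/2})$. Its pseudoinverse $Q^+$ has norm $O(1)$ on $\ell_\infty$. With the normalized norm $\|z\|_2^2=\frac1N\sum|z_j|^2$, we have $\|\mathcal Kz\|_\infty=O(\|z\|_2)$.*

*Proof.* The last claim holds because the entries of $\mathcal K$ are $O(1/N)$.

At frequencies $0$ and $N/2$, the eigenvalues of $\mathcal K$ are $1-\beta'$ and $-1-\beta'$. At any other frequency $k$, $\mathcal B$ vanishes and the eigenvalue is

$$\frac8N\sum_{i=0}^{N/8-1}\cos\frac{2\pi k(2i+1)}N=\frac{4\sin(\pi k/2)}{N\sin(2\pi k/N)}.$$

This is $q_N\ge2/\pi$ for $k=\pm1$, it is $-q_N$ for $k=N/2\pm1$, and it is $0$ for even $k$. For the remaining $k$, we have $|\sin(2\pi k/N)|\ge12/N$, so it is at most $1/3$. Hence $Q\succeq\frac14I$ on $\mathcal V^\perp$.

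If $y=Q^+z$, then $\|y\|_2\le4\|z\|_2$ and $q_Ny=\mathcal Ky+z-\Pi z$, where $\Pi$ projects onto $\mathcal V$. The entries of $\Pi$ are $O(1/N)$, so $y=O(\|z\|_\infty)$. ∎

### A.2 Proof of Lemma 1

Let $K$ be a large integer, polynomial in the stated quantities. Attach $K+t_v$ new leaves to each node $v$, and put $\alpha=b(2K+\rho)$. For a new edge $e$ at $v$, write $\bar p_e=1-p_e$. Up to a constant, $F$ equals

$$F_H(p')+\sum_{e\text{ new}}\bigl(h(\bar p_e)+k_e\bar p_e\bigr)+b\sum_{\substack{\{e,e'\}\in\mathcal W\\ e,e'\text{ new}}}\bar p_e\bar p_{e'},$$

where $p'=p|_H$ and $k_e=\alpha-b(K+t_v-1)-bS_v(p')\ge K$.

The infimum of the last two sums lies between $-\sum_{e\text{ new}}e^{-K}$ and $0$. This proves the second claim. At an $\varepsilon$-stable point, $\bar p_e\le e^{1-K}$, so the two gradients differ on $H$ by $O(Ke^{-K})\le\varepsilon$. Also $\nabla^2F_H$ is a principal submatrix of $\nabla^2F$. This proves the first claim.

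It remains to arrange $|\mathcal W|/m=2K+\rho=:A_1/A_2$, where $A_2$ is the denominator of $\rho$. For a polynomially large $k$, we add separate components to reach exactly $A_1k$ wedges and $A_2k$ edges. First add the largest star that does not overshoot the number of wedges. Then add two-edge paths until that number is exact. These two steps use $O(\sqrt{A_1k})$ edges, so we can finish with isolated edges. Separate components affect neither claim. ∎

### A.3 Proofs for the ring

**Proof of Lemma 2.** Implicit differentiation gives $\partial_xg=-bg/(1+bg)$ and $\partial_cg=g/(c(1+bg))$. Hence

$$\partial_x(h'+2bg)=\frac{1-e^{\Lambda}}{x(1-x)},\qquad \Lambda(x,c)=\log\Bigl(2b\,x(1-x)\frac{bg}{1+bg}\Bigr).$$

The $x$-derivative of $\log\frac{bg}{1+bg}$ is $-b/(1+bg)^2$, which decreases in $x$. Thus $\partial_x^2\Lambda\le-8$.

The function $\max_x\Lambda$ is continuous in $c$. It tends to $-\infty$ as $c\to0$, and to $\log(b/2)>0$ as $c\to\infty$. Choose $c_*$ where it vanishes, and let $x_*$ be the maximizer. Then $f'$ is positive except for a zero of order exactly two at $x_*$.

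Finally, $U'=-bg/(c_*(1+bg))$ is negative. Its derivative is positive because $\partial_xg<0$. ∎

**Proof of Lemma 3.** *Step 1: eliminating the light edges.* For a node $v$, let $x_v$ be the probability of its heavy edge, or $0$ if it has none. Let $s_v$ be its *load*, the sum over its light edges, and put $Y_v=e^{-b(x_v+s_v)}$.

Let $\varphi(t)=t+O(t^2)$ be the inverse near $0$ of $p\mapsto pe^{-2bp}/(1-p)$. Stationarity at a light edge $vw$ forces $p_{vw}\le\zeta_{vw}$, and then reads $p_{vw}=\varphi(\zeta_{vw}Y_vY_w)$. Summing over light neighbors,

$$s_v=c_vY_v,\qquad c_v:=Y_v^{-1}\sum_w\varphi(\zeta_{vw}Y_vY_w). \tag{5}$$

At a site node, this says $s_v=g(x_v,c_v)$.

Let $\mathcal T$ replace $s_v$ by $g(x_v,c_v)$ at site nodes and by $c_vY_v$ elsewhere. Take complex $x$ within $\sqrt\eta$ of $x_*$, and let $\mathbb B$ be the set of complex loads with

$$|s_v-g(x_*,c_*)|<\eta^{1/4}\ \text{ at site nodes},\qquad |s_v|<\eta^{1/2}\ \text{ elsewhere}.$$

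On $\mathbb B$, all $Y_v$ are $O(1)$, and $c_v=c_*+O(\eta^{1/2})$ at site nodes. So the two kinds of coordinates of the image deviate from the center by $O(\eta^{1/2})$ and $O(\eta)$, respectively. Lemma 7 applies in the norm defined by $\mathbb B$, and gives holomorphic loads $s(x)$. Define $P$ by $x=x_*+\ell z$ and $p_{vw}=\varphi(\zeta_{vw}Y_vY_w)$.

Put $\Psi=-\log(1-\varphi)-b\varphi^2$, so that $t\Psi'(t)=\varphi(t)$, and define

$$\mathcal L(x,s)=\sum_{e\text{ heavy}}\bigl(h(x_e)-x_e\log\zeta_e\bigr)-\frac b2\sum_vs_v^2-\sum_{vw\text{ light}}\Psi(\zeta_{vw}Y_vY_w).$$

Equations (5) say exactly that $\nabla_s\mathcal L=0$. At a solution, substitute $\log\zeta_{vw}=h'(p_{vw})-2bp_{vw}+b(S_v+S_w)$ for each light edge and use (1). This gives $F_H=\mathcal L$. Thus $\widetilde F(z)=\mathcal L(x,s(x))$ is holomorphic and $O(|E(H)|)$, and

$$\ell^{-1}\partial_j\widetilde F=h'(x_j)-\log\zeta_{u_jv_j}+b(s_{u_j}+s_{v_j}). \tag{6}$$

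The right side is also the derivative of $F_H$ at the heavy edge $u_jv_j$.

*Step 2: expansion.* This step applies both to the fixed point above and to the loads of any stationary point of $F_H$. In either case all $Y_v$ are $O(1)$.

By (5), leaves and probes have load $O(\zeta)$, and hubs have load $O(\eta)$. Therefore $c_v=c_*+O(\eta)$ and $Y_v=U(x_v)+O(\eta)$ at site nodes. Substituting back, a hub adjacent to $v_j$ has load $2\beta\eta(\mathcal BU(x))_j+O(\eta^2)$. Hence

$$c_{u_j}=c+\eta(\mathcal AU(x))_j+O(\eta^2),\qquad c_{v_j}=c-\beta'\eta(\mathcal BU(x))_j+O(\eta^2).$$

Since $b\,\partial_cg=-U'$, the right side of (6) equals

$$f(x_j)-b\rho-U'(x_j)\bigl(2(c-c_*)+\eta(\mathcal KU(x))_j\bigr)+O(\eta^2). \tag{7}$$

Write $x=x_*+\Delta$ with $\Delta$ small. Since $\mathcal K\mathbf 1=(1-\beta')\mathbf 1$, the bracket is $\eta(d+U_1(\mathcal K\Delta)_j+O(\|\Delta\|_\infty^2))$. The choice of $\rho$ cancels the constant term of (7) up to $O(\eta^2)$. By the choice of $d$, and since $q_N=2/\pi+O(N^{-2})$ and $N\ge1/\eta$, expression (7) becomes

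$$\kappa\Delta_j^3+\eta U_1^2(Q\Delta-\mu\Delta)_j+O(\|\Delta\|_\infty^4+\eta^2). \tag{8}$$

When $\Delta=O(\sqrt\eta)$, set $\Delta=\ell z$ and divide by $\eta\ell U_1^2$. The error becomes $O(\eta/\ell)=O(\mu^2)$, which gives the right side of (2).

*Step 3: locating all stationary points.* At a stationary point, (7) gives $f(x_j)-f(x_*)=O(\eta)$. So $\Delta=O(\eta^{1/3})$ by Lemma 2. Applying (8) at a largest coordinate of $\Delta$ improves this to $\Delta=O(\sqrt\eta)$. Hence, on each ring,

$$Qz+\mu(z^3-z)=O(\mu^2).$$

Take the normalized inner product with $z$. Since $Q\succeq0$, Jensen's inequality gives $\|z\|_2^4-\|z\|_2^2\le O(\mu)\|z\|_2$. So $\|z\|_2\le2$. Now

$$(q_N-\mu+\mu z_j^2)z_j=(\mathcal Kz)_j+O(\mu^2)=O(1)$$

by Lemma 8. This bounds $\|z\|_\infty$ by a constant independent of $\mu$, and we choose $C_0$ accordingly. For small $\mu$, we have $C_0\ell\le\sqrt\eta$, and the loads of the stationary point lie in $\mathbb B$. By uniqueness, the point is $P(z)$. ∎

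**Proof of Lemma 4.** Use the bilinear form $\langle y,y'\rangle=\frac1N\sum_jy_jy'_j$. For complex $\theta$ we have $\langle\mathbf c_\theta,\mathbf c_\theta\rangle=1/2$ and $\langle\mathbf c_\theta,\mathbf c_\theta^3\rangle=3/8$. So for bounded $z=r\mathbf c_\theta+y$ with $y\in\mathcal V^\perp$,

$$\langle\mathbf c_\theta,z^3-z\rangle=\tfrac38r^3-\tfrac12r+O(\|y\|_\infty). \tag{9}$$

The polynomial on the right vanishes at $r_0$ and has derivative $1$ there.

Fix the angles. On each ring, write $z=(r_0+\varrho)\mathbf c_\theta+y$ with $|\varrho|<\mu^{1/4}$ and $\|y\|_\infty<\mu^{1/2}$. Then $\|z\|_\infty<2$, since $r_0\cosh1<1.8$. Let $\mathcal G$ be the component of $\nu^{-1}\nabla\widetilde F$ on this ring, and apply to all rings simultaneously the map

$$(\varrho,y)\longmapsto\bigl(\varrho-\mu^{-1}\langle\mathbf c_\theta,\mathcal G\rangle,\ \ y-Q^+\mathcal G\bigr). \tag{10}$$

By (2), (9) and Lemma 8, its two components are $O(\mu^{1/2})$ and $O(\mu)$. Lemma 7 gives a unique holomorphic fixed point, which defines $Z(\theta)$. It is the unique stationary point of $\widetilde F$ as a function of the variables $(\varrho,y)$ in this domain.

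Now let $P(z)$ be a stationary point of $F_H$. On each ring, write $z=r\mathbf c_\theta+y$ with $r\ge0$ and real $\theta$. Applying $Q^+$ to (2) gives $y=O(\mu)$. Then (9) gives $r=O(\mu)$ or $r=r_0+O(\mu)$.

Suppose that $r=O(\mu)$ on some ring. Differentiate (2) in the direction $\mathbf c_0$ on that ring, using Cauchy's estimate for the error term. The second derivative of $\widetilde F$ in this direction is at most $-\nu\mu N/4$. But (4) and the Hessian assumption bound it below by $-O(1/|E(H)|)$. This is a contradiction for large $T$. So $z$ lies in the domain of (10), and $z=Z(\theta)$. ∎

### A.4 Proofs for the connection with Local Max-Cut

**Proof of Lemma 5.** *Step 1: symmetry.* The fixed points in Lemmas 3 and 4 are unique, so they respect the symmetries of the dressed ring. Reflection makes $Y$ even, and $Y$ is clearly $2\pi$-periodic. Step 2 in the proof of Lemma 3 gives

$$Y(\theta)=U_0+U_1\ell\bigl(r_0\cos\theta+O(\mu^{1/4})\bigr).$$

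This proves the claims about $\chi$ and $\hat Y$, and shows that $\bar Y>0$.

Rotation gives $\widetilde F^\circ(Z^\circ(\theta))$ the period $2\pi/N$. This function is holomorphic and $\tilde O(1)$ for $|\mathrm{Im}\,\theta|<1$. Its Fourier coefficients vanish except at frequencies $kN$, where shifting the contour bounds them by $\tilde O(e^{-|k|N})$. Since $N\ge4L$,

$$\widetilde F^\circ(Z^\circ(\theta))=\mathrm{const}+\tilde O(\omega^2)\qquad\text{for }|\mathrm{Im}\,\theta|\le1/2. \tag{11}$$

*Step 2: the effect of the probes.* Fix $z=(z_1,\dots,z_n)$ in the domain of $P$, and write $Y_i=Y^\circ(z_i)$. Define trial loads $\tilde s$ for $H$ from the solutions on the separate dressed rings. An identified leaf receives the sum of its two former loads. A new leaf receives load $0$. All other loads are unchanged.

An identified leaf has activity $a=\tilde O(\omega^{1/2})$ and former loads $y_i=aY_i+O(a^2)$ and $y_k=aY_k+O(a^2)$. The identification changes the adjacent terms of (5) by $O(a^2)$. The new leaves and the perturbation of the activities change (5) by $\tilde O(\omega)$. Hence $\tilde s-\mathcal T(\tilde s)=\tilde O(\omega)$, and Lemma 7 gives

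$$\widetilde F(z)=\mathcal L(x,\tilde s)+\tilde O(\omega^2).$$

We compare $\mathcal L(x,\tilde s)$ with $\sum_i\widetilde F^\circ(z_i)$.

- An identification adds $-by_iy_k$ to the quadratic term. Since $t\Psi'(t)=\varphi(t)$, it adds $by_iy_k+O(a^3)$ to each of its two terms $-\Psi$. Its net contribution is $ba^2Y_iY_k+O(a^3)$.
- A new leaf of activity $a$ on ring $i$ contributes $-aY_i+O(a^2)$.
- The perturbation of the activities contributes $\tilde O(\omega^3)$.

By the choice of activities, these contributions sum to give

$$\widetilde F(z)=\sum_i\widetilde F^\circ(z_i)+\omega\sum_{ik\in E(\Gamma)}w_{ik}\bigl((Y_i-\bar Y)(Y_k-\bar Y)-\bar Y^2\bigr)+\tilde O(\omega^{3/2}). \tag{12}$$

*Step 3: restricting to the valley.* By (12) and Cauchy's estimate, the gradients of $\widetilde F$ and $\sum_i\widetilde F^\circ(z_i)$ differ by $\tilde O(\omega)$ for $\|z\|_\infty\le2$. So the map (10) for $H$ moves the point $z^\circ=(Z^\circ(\theta_i))_i$ by $\tilde O(\omega)$. Lemma 7 gives $\Phi(\theta)=\widetilde F(z^\circ)+\tilde O(\omega^2)$. Now apply (12) at $z^\circ$, and then (11). ∎

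**Proof of Lemma 6.** Add $\nabla_eF_H(p)$ to each log-activity. This makes $p$ exactly stationary and leaves the Hessian unchanged. By Lemma 4, $p=P(Z(\theta))$ for a real $\theta$ in the perturbed system.

We have $\nabla\Phi(\theta)=0$. By (4) and Cauchy's estimate, $\nabla^2\Phi(\theta)\succeq-\tilde O(\omega^3)I$. Applying Cauchy's estimates to the error term in Lemma 5 gives

$$\nabla\mathcal C(\theta)=\tilde O(\omega^{1/2}),\qquad \nabla^2\mathcal C(\theta)\succeq-\tilde O(\omega^{1/2})I. \tag{13}$$

With $\Xi_i=\sum_kw_{ik}\chi(\theta_k)$, the derivatives are

$$\partial_i\mathcal C=\Xi_i\chi'(\theta_i),\qquad \partial_i^2\mathcal C=\Xi_i\chi''(\theta_i),\qquad \partial_i\partial_k\mathcal C=w_{ik}\chi'(\theta_i)\chi'(\theta_k).$$

For small $\mu$, we have $|\chi''+\cos|\le1/10$ on the real line. By symmetry, $\chi'$ vanishes on $\pi\mathbb Z$. Therefore

$$|\chi'(t)|\ge|\sin t|-\tfrac1{10}\mathrm{dist}(t,\pi\mathbb Z)\ge\tfrac12\mathrm{dist}(t,\pi\mathbb Z).$$

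Call $i$ *decided* if $|\chi'(\theta_i)|<\omega^{1/8}$. In that case, $\theta_i$ is within $2\omega^{1/8}$ of $\pi\mathbb Z$, and $\chi(\theta_i)=\sigma_i+O(\omega^{1/8})$ for a sign $\sigma_i$. If $i$ is undecided, then (13) gives $\Xi_i=\tilde O(\omega^{3/8})$.

Two undecided vertices cannot be adjacent. Otherwise their $2\times2$ block of the Hessian would have an eigenvalue at most $\tilde O(\omega^{3/8})-\omega^{1/4}$, contradicting (13). So all neighbors of an undecided vertex $i$ are decided. But then (3) gives $|\Xi_i|\ge1/2$, again a contradiction.

Thus all vertices are decided. Each $\Xi_i$ has absolute value at least $1/2$ and has the sign of $\sum_kw_{ik}\sigma_k$. Also $\chi''(\theta_i)$ is within $1/5$ of $-\sigma_i$. The diagonal entries in (13) now force $\sigma_i\Xi_i<0$, so $\sigma$ is locally maximal. By Lemma 4, on ring $i$,

$$\sigma_i(x_0-x_{N/2})=\ell\bigl(2r_0+O(\mu^{1/4})\bigr)\ge2\ell.$$

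For the last claim, the perturbation changes $F_H$ by $\tilde O(\omega^3)$. So $\Phi(\theta)\le\Phi(\theta')+\tilde O(\omega^3)$ for every $\theta'\in\{0,\pi\}^n$. By Lemma 5, $\sum w_{ik}\sigma_i\sigma_k$ is within $\tilde O(\omega^{1/8})$ of its minimum. It is an integer, so it equals that minimum. ∎

### A.5 Proofs of the main results

**Proof of Theorem 3.1.** *Hardness.* Take $L=\lceil C_1\log(nW)\rceil$, construct $H$, and apply Lemma 1 with $\varepsilon=\omega^3$.

This takes polynomial time. The only implicit quantity is $\bar Y$, which is needed to $O(L)$ bits. We obtain it by iterating the two $1/2$-contractions $\mathcal T$ and (10), which are built from explicit analytic functions. The constants $(x_*,c_*)$ are a nondegenerate solution of $\Lambda=\partial_x\Lambda=0$, so they too can be computed to this precision.

Put $\delta=\ell/2$. By Lemmas 1 and 6, for any point within distance $\delta$ of an $\varepsilon$-stable point, the signs of $x_0-x_{N/2}$ form a locally maximal cut. The order of the edges in a local minimizer gives the same signs. For a global minimizer, the second claim of Lemma 1 and the last claim of Lemma 6 show that the cut is maximum. This proves all hardness statements.

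*Membership in PLS.* Assume $\varepsilon\le1$. Choose $\vartheta=2^{-\mathrm{poly}(m)}$ such that $\nabla_eF\le-2$ whenever $p_e\le2\vartheta$, and $\nabla_eF\ge2$ whenever $p_e\ge1-2\vartheta$. On the box $[\vartheta,1-\vartheta]^m$, the first three derivatives of $F$ have norm at most some $B=2^{\mathrm{poly}(m)}$. Let $t=\varepsilon\vartheta/(10B)$.

Evaluate the gradient and the Hessian to polynomially many bits. One of three cases occurs.

- We certify that the point is $\varepsilon$-stable.
- We find $e$ with $|\nabla_eF|\ge\varepsilon/2$. Then we move $p_e$ downhill by $t$.
- We certify $\|\nabla F\|_\infty\le\varepsilon$ and find a unit direction of curvature at most $-\varepsilon/4$. Then we move by $t$ along the better of its two orientations.

Both moves stay in the box and decrease $F$ by at least $\varepsilon t^2/16$. Round the points and the values of $F$ to a sufficiently fine grid, still of polynomial bit length. This gives a PLS problem whose local optima are all $\varepsilon$-stable. ∎

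**Proof of Corollary 3.1.1.** Let $\Gamma$ be a single edge and let $L\to\infty$, so that $m=\mathrm{poly}(L)$. By Lemmas 4 and 5, the point $P(Z(0,0))$ is within $\tilde O(\omega)$ of the minimum value of $F_H$. By Lemma 1, it extends to a point $p^0$ with $F(p^0)-\inf F=\tilde O(\omega)$.

At $p^0$, we have $x_0-x_{N/2}\ge2\ell$ on both rings. At any local minimizer, this difference is at most $-2\ell$ on one ring. So $p^0$ is at distance at least $4\delta$ from all local minimizers.

N-ESPRESSO is mirror descent with step $1/B$, where $B\ge1$ is a smoothness constant of $F$ relative to the negative entropy [1]. Let $D_h$ be the Bregman divergence of the negative entropy, and let $|\cdot|$ be the Euclidean norm. Relative smoothness, the update rule and Pinsker's inequality give

$$F(p^{k+1})\le F(p^k)-B\,D_h(p^k,p^{k+1})\le F(p^k)-2|p^{k+1}-p^k|^2.$$

By Cauchy–Schwarz, $|p^k-p^0|^2\le k\,\tilde O(\omega)$. This is less than $\delta^2$ for all $k\le2^{L/2}$. ∎

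### A.6 Proof of Proposition 1

*Part 1.* By (1), $F$ is a convex quadratic plus $\sum_e(h(p_e)-bp_e^2)$. For $b\le2$, the second derivative of each summand is at least $16(p_e-\frac12)^2$. Integrating twice from the minimizer $p^*$ gives

$$F(p)-F(p^*)\ge\tfrac49\|p-p^*\|_\infty^4.$$

For a convex function that is $B$-smooth relative to the negative entropy, mirror descent satisfies $F(p^k)-F(p^*)\le B\,D_h(p^*,p^0)/k$ [20, Theorem 3.1]. Here $B=O(m)$, and $D_h(p^*,\frac12\mathbf 1)\le m\log2$ for the default starting point.

*Part 2.* Let $k_v$ be the number of strong edges at $v$. Up to a constant, the hard cost is $\sum_v\bigl(b\binom{k_v}2-\alpha k_v/2\bigr)$. On a bipartite graph, minimizing it is a flow problem with convex costs.

*Part 3.* Let $q=e^{-b}$. By a theorem of Laguerre, multiplying the $k$-th coefficient of a real-rooted polynomial by $q^{\binom k2}$ preserves real-rootedness [21]. So for an integer $D\ge m$,

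$$\sum_k\binom Dkq^{\binom k2}t^k=\prod_{i=1}^D(1+r_it)\qquad\text{with all }r_i>0.$$

The $r_i$ can be computed to polynomially many bits in time polynomial in $D$.

Replace each edge $uv$ by two *ports*, one at $u$ and one at $v$, joined with weight $e^{-\alpha}$. Give each node $D$ *slots*, and join its $i$-th slot to all its ports with weight $r_i/D$. This graph is bipartite.

In a matching that covers all ports, call an edge strong if its ports are matched to slots. The ways of placing $k$ ports at one node have total weight $q^{\binom k2}\prod_{j<k}(1-j/D)$. Hence the matchings that represent a labeling have total weight $e^{-C}$, up to a factor $1-O(m^2/D)$.

Once the number of strong edges is fixed, so is the number of unused slots on each side. Adding that many dummy nodes turns the total weight into a permanent, up to known factorials. Permanents with nonnegative entries have a fully polynomial randomized approximation scheme [22]. Summing over the number of strong edges estimates the partition function.

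Deleting the link between the two ports of an edge forces that edge to be strong. The ratio of the two estimates therefore approximates its marginal. It suffices to take $D=O(m^2/\delta)$. ∎
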